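# A tight quadratic limit on adaptivity in property testing of unitary subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel queries are known to be exactly optimal for telling a subgroup of unitaries from Haar-random dynamics. We determine how much of this survives when a test must reject every far unitary, and not merely a typical one. Let $K\subseteq \mathrm U(d)$ be any closed subgroup containing the global phases. Let the alternative be any set invariant under left and right multiplication by $K$, such as the unitaries $\varepsilon$-far from $K$. We prove that a bounded-error circuit with $n$ adaptive queries to $U$, $U^\dagger$, $\bar U$ and $U^T$ can be replaced by $O(n^2)$ parallel queries to $U$ alone, with zero type-I error and no reference system. The constant is absolute. For $r$ layers of $p$ queries the cost is $O(pr^2)$, and this is optimal. We also characterize the adaptive query complexity, up to a constant factor, by electric networks on the irreducible representations of $K$. As applications, worst-case testing of Z-symmetry and T-symmetry in operator norm takes $\Theta(d/\varepsilon)$ parallel queries, and quantum speedups for property testing of any permutation group or linear code are at most quadratic.

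**Introduction.**— A symmetry of an unknown evolution can often be checked far more cheaply than the evolution can be learned. The unitaries with a given symmetry typically form a group: the identity up to a phase, the diagonal unitaries (Z-symmetry), or the real unitaries (T-symmetry). A basic question is which resources a test for such a group needs. Feedback, time reversal and complex conjugation are all much harder to supply than simultaneous forward queries.

Building on Ref. [1], Hayashi, Chen, Zhu and Wang [2] settled the question of feedback when the alternative is a Haar-random unitary. For every subgroup, a parallel test with a given number of forward queries is as good as any adaptive or indefinite-causal-order test. Later work studied the probes that these optimal tests require [3]. Parallel optimality is also known for identifying a uniformly random group element or coset [4,5].

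These results average over the alternative. A device with a small or localized fault is far from Haar-typical, and property testing therefore demands that every far unitary be rejected [6–8]. In this setting, bounds have been obtained for individual groups. For the identity, $\Theta(\sqrt d/\varepsilon)$ queries are needed and suffice when inverses are available [9], and the different access models for certifying a channel form a strict hierarchy [10]. For general oracle problems, conjugate queries can even give an exponential advantage [11].

Classical property testing has general theorems that limit such gaps. Adaptivity and two-sided error do not help in testing linear codes [12], and adaptivity helps at most quadratically for dense graphs [13]. We know of no corresponding theorem for an arbitrary unitary subgroup.

In this paper, we prove one. Adaptivity, inverse and conjugate queries, reference systems and two-sided error together give at most a quadratic advantage over a simple parallel test, and the exponent two is attained. The proof turns a protocol into an electric network whose vertices are irreducible representations. A random walk on this network produces the parallel test, and a quantum walk on it produces an optimal adaptive test.

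As applications, we find the worst-case complexity of the three examples of Ref. [2] in every dimension. We also rule out superquadratic quantum speedups for a large family of classical property testing problems.

**Worst-case subgroup testing.**— Let $V=\mathbb C^d$. Throughout, $K\subseteq\mathrm U(d)$ is a closed subgroup containing the scalar unitaries $\mathrm U(1)$. A compact group $G_0$ with a representation $f$, as in Ref. [2], corresponds to $K=\mathrm U(1)f(G_0)$.

An *invariant alternative* is a nonempty set $S\subseteq \mathrm U(d)\setminus K$ with $KSK=S$. The main example is
$$S=\{U:\operatorname{dist}(U,K)\ge\varepsilon\}$$
for a bi-invariant distance, such as the operator-norm, Hilbert–Schmidt or diamond distance. A protocol *solves* $(K,S)$ if it rejects each $U\in K$, and accepts each $U\in S$, with probability at most $1/3$.

Put $F(U)=1\oplus U\oplus\bar U$. A *layer of width $p$* applies $F(U)^{\otimes p}$ or its inverse. An *$(r,p)$-protocol* interleaves $r$ such layers with fixed unitaries, on a workspace of any dimension, and ends with a measurement. This model includes controlled queries to $U,U^\dagger,\bar U,U^T$, randomness and intermediate measurements. Mixing the two directions in one layer, even in superposition, at most doubles $r$. We use three complexities:

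- $Q$ is the least $r$ for which an $(r,1)$-protocol solves $(K,S)$.
- $Q_\dagger$ is the least number of adaptive queries when only controlled $U$ and $U^\dagger$ are available.
- $N_{\rm par}$ is the least $N$ for which $(K,S)$ is solved by preparing a state, applying $U^{\otimes N}\otimes I$ and measuring.

A *subspace test with $N$ queries* is a particularly simple parallel protocol. It draws at random an integer $0\le m\le N$ and a nonzero projector $P$ on $V^{\otimes m}$ that commutes with $g^{\otimes m}$ for all $g\in K$. It prepares $P/\operatorname{Tr}P$, applies $U^{\otimes m}$, and accepts if the system is still found in the range of $P$. It has zero type-I error and uses no reference system. Running several subspace tests side by side, and accepting when all accept, is again a subspace test.

**Main Results.**— Our first theorem bounds the advantage of every protocol in this model.

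**Theorem 1 (Quadratic limit on adaptivity).** *Let $S$ be an invariant alternative to $K$. If an $(r,p)$-protocol solves $(K,S)$, then so does a subspace test with at most $648\,p\,r^2$ queries.*

We draw three consequences.

*a. Lower bounds transfer.* Every bound for parallel forward queries yields $Q\ge\sqrt{N_{\rm par}/648}$ for fully adaptive protocols with all four oracles.

*b. Bounded depth does not help.* For $r=O(1)$ the overhead is a constant factor. An echo experiment that uses $U^\dagger$ or $U^T$ can therefore be converted into a forward-only test of the same size, up to a constant.

*c. Error tolerance.* Repetition gives zero type-I error and type-II error at most $\delta\le1/3$, on all of $S$, with $O(pr^2\log(1/\delta))$ parallel queries.

We next express the adaptive complexity through the representations of $K$. For $\lambda\in\hat K$, write $\mathcal U_\lambda$ for the irreducible space and $d_\lambda$ for its dimension. The trivial representation is denoted by $0$. An *edge* $e$ from $\lambda_e$ to $\mu_e$ is an isometric $K$-intertwiner
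$$C_e:\mathcal U_{\mu_e}\to V\otimes\mathcal U_{\lambda_e}.$$
A *network* is a finite list of edges with weights $c_e>0$. Its total weight is $w=\sum_e c_e$. A *potential* is a family of operators $y_\lambda$ on the spaces $\mathcal U_\lambda$. Define the energy
$$\mathcal E(U)=\min_{y:\,y_0=1}\ \sum_e\frac{c_e}{d_{\mu_e}}\big\|(U\otimes y_{\lambda_e})C_e-C_e\,y_{\mu_e}\big\|_2^2 .\tag{1}$$
It vanishes for $U\in K$, as the choice $y_\lambda=\lambda(U)$ shows. Let
$$\tau=\inf_{\text{networks}}\ \frac{w}{\inf_{U\in S}\mathcal E(U)},\tag{2}$$
where a zero denominator gives $\infty$.

**Theorem 2 (General solution).** *For every invariant alternative $S$ to $K$,*
$$\tfrac15\sqrt\tau\le Q\le Q_\dagger\le 11\sqrt\tau,\qquad N_{\rm par}\le36\,\tau .$$

In particular $Q_\dagger\le55\,Q$. Once controlled $U$ and $U^\dagger$ are available, conjugate and transpose queries save at most a constant factor, in contrast with Ref. [11]. The adversary bound characterizes general problems with unitary oracles and their inverses [14]. Equation (2) has additional structure, since its weights define a classical random walk, and this is what yields a parallel test.

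The last theorem shows that Theorem 1 cannot be improved.

**Theorem 3 (Sharpness).**

*(a) For all $r\ge2$ and $p\ge1$, some pair $(K,S)$ with $S$ invariant is solved by an $(r,p)$-protocol using only forward queries, but has $N_{\rm par}\ge pr^2/36$.*

*(b) For every $d\ge2$, some pair $(K,S)$ satisfying only $SK=S$ is solved without error by two sequential forward queries, but has $N_{\rm par}\ge d/36$.*

Part (a) is parallel Grover search [15,16]. Thus, in the worst case, the exact equality of Ref. [2] fails even with forward queries, but no subgroup exhibits a larger gap than Grover's. Part (b) shows that the invariance assumption cannot be dropped.

**Applications.**— Let $K_I=\mathrm U(1)$, let $K_Z$ be the diagonal group, and let $K_T=\mathrm U(1)\mathrm O(d)$.

**Corollary 4.** *Let $d\ge2$, $0<\varepsilon\le1/2$, and $K\in\{K_I,K_Z,K_T\}$. Let $S$ consist of the unitaries at operator-norm distance at least $\varepsilon$ from $K$. Then*
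$$N_{\rm par}=\Theta(d/\varepsilon),\qquad Q=\Theta(\sqrt d/\varepsilon),$$
*with absolute constants. The first rate is attained by a subspace test.*

**Identity Testing.** The adaptive rate is known [9], and Ref. [10] attains $O(d/\varepsilon)$ with sequential forward queries. We include this case because it drives the other two.

**Z-symmetry and T-symmetry Testing.** Both symmetries reduce to identity testing by a two-layer echo, which uses $U^\dagger$ in the first case and $U^T$ in the second. Theorem 1 removes these oracles and preserves the $1/\varepsilon$ scaling. At constant $\varepsilon$, all three examples of Ref. [2] attain the quadratic gap $N_{\rm par}=\Theta(Q^2)$.

**Permutation Group Testing.** For permutation matrices, subspace tests can be simulated classically.

**Corollary 5.** *Let $\Gamma$ be a subgroup of the symmetric group $\mathfrak S_d$, and let $\Sigma\subseteq\mathfrak S_d\setminus\Gamma$ satisfy $\Gamma\Sigma\Gamma=\Sigma$. Suppose a bounded-error quantum algorithm distinguishes $\sigma\in\Gamma$ from $\sigma\in\Sigma$ with $n$ queries to $\sigma$ and $\sigma^{-1}$. Then a classical nonadaptive algorithm does so with $O(n^2)$ queries to $\sigma$ and zero type-I error. The same holds for distinguishing a linear code over a finite field from any union of its nontrivial cosets.*

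This covers $\varepsilon$-testing in Hamming distance for every permutation group and every linear code. It extends the theorem of Ref. [12] to quantum testers, at a quadratic cost. For the zero binary code, it reduces to the known relation between quantum and randomized certificate complexity [17].

The group structure matters. Simon's property is a union of linear codes and has an exponential quantum speedup [18]. The polynomial bounds of Ref. [19] concern a different symmetry, namely invariance of a problem under permutations of the input positions.

**Concluding remarks.**— We have shown that the parallel optimality of Ref. [2] extends from Haar-random alternatives to all invariant alternatives with a quadratic loss, and that this loss is unavoidable.

Our results concern query counts and make no claim about gate complexity. Unlike Ref. [2], we treat only circuits with a definite causal order. Whether Theorem 1 extends to indefinite causal order remains open. It would also be useful to characterize the adaptive complexity when only forward queries are allowed.

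## References

[1] Y.-A. Chen, C. Zhu, K. He, Y. Liu and X. Wang, Hypothesis testing of symmetry in quantum dynamics, Phys. Rev. A 111, 052406 (2025).

[2] M. Hayashi, Y.-A. Chen, C. Zhu and X. Wang, Predicting symmetries of quantum dynamics with optimal samples, arXiv:2502.01464.

[3] Y. Cao, R. Chen, C. Zhu and X. Wang, Resource compatibility in optimal quantum symmetry testing, arXiv:2609.38134.

[4] D. Copeland and J. Pommersheim, Quantum query complexity of symmetric oracle problems, arXiv:1812.09428.

[5] J. Bavaresco, M. Murao and M. T. Quintino, Unitary channel discrimination beyond group structures, J. Math. Phys. 63, 042203 (2022).

[6] G. Wang, Property testing of unitary operators, Phys. Rev. A 84, 052328 (2011).

[7] A. Montanaro and R. de Wolf, A survey of quantum property testing, arXiv:1310.2035.

[8] Z. Brakerski, D. Sharma and G. Weissenberg, Unitary subgroup testing, arXiv:2104.03591.

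[9] S. Jeon and C. Oh, On the query complexity of unitary channel certification, npj Quantum Inf. 12, 2 (2026).

[10] K. Chen, Q. Wang and Z. Zhang, Strict hierarchy for quantum channel certification to unitary, arXiv:2604.26900.

[11] E. Tang, J. Wright and M. Zhandry, Conjugate queries can help, arXiv:2510.07622.

[12] E. Ben-Sasson, P. Harsha and S. Raskhodnikova, Some 3CNF properties are hard to test, SIAM J. Comput. 35, 1 (2005).

[13] O. Goldreich and L. Trevisan, Three theorems regarding testing graph properties, Random Struct. Algorithms 23, 23 (2003).

[14] A. Belovs, Variations on quantum adversary, arXiv:1504.06943.

[15] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. 26, 1510 (1997).

[16] C. Zalka, Grover's quantum searching algorithm is optimal, Phys. Rev. A 60, 2746 (1999).

[17] S. Aaronson, Quantum certificate complexity, J. Comput. Syst. Sci. 74, 313 (2008).

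[18] H. Buhrman, L. Fortnow, I. Newman and H. Röhrig, Quantum property testing, SIAM J. Comput. 37, 1387 (2008).

[19] S. Ben-David, A. M. Childs, A. Gilyén, W. Kretschmer, S. Podder and D. Wang, Symmetries, graph properties, and quantum speedups, arXiv:2006.12760.

[20] R. Kenyon, Spanning forests and the vector bundle Laplacian, Ann. Probab. 39, 1983 (2011).

[21] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016).

[22] M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO 2019.

[23] D. Grinko and S. Yoshida, Quantum simulation of random unitaries from Clebsch–Gordan transforms, arXiv:2509.26623.

[24] A. Belovs, Quantum walks and electric networks, arXiv:1302.3143.

[25] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek and M. Szegedy, Quantum query complexity of state conversion, FOCS 2011.

---

# Supplemental Material

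Section I fixes notation. Theorem 1 is proved in Sections II.A–C, Theorem 2 in Section II.D, and Theorem 3 in Section II.E. Section III proves the two corollaries.

## I. Notations

We write $\|\cdot\|$ for the operator norm or the norm of a vector, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For maps with domain $\mathcal U_\mu$, set $\langle X,Y\rangle_\mu=\operatorname{Tr}(X^\dagger Y)/d_\mu$, with norm $\|\cdot\|_\mu$.

Let $f$ be a finite-dimensional unitary representation of $\mathrm U(d)$ on $\mathcal H_f$. An *$f$-network* and its energy are defined as in the main text, with $V$ replaced by $\mathcal H_f$ and $U$ by $f(U)$. Loops and multiple edges are allowed. The networks of the main text are the $V$-networks.

For an edge $e$ from $\lambda$ to $\mu$, Schur's lemma gives
$$\operatorname{Tr}_{\mathcal H_f}C_eC_e^\dagger=(d_\mu/d_\lambda)I.\tag{S1}$$
Define $M_e x=C_e^\dagger(f(U)\otimes x)C_e$. By (S1),
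$$\|(f(U)\otimes x)C_e-C_ez\|_\mu^2=\|x\|_\lambda^2+\|z\|_\mu^2-2\operatorname{Re}\langle z,M_ex\rangle_\mu.\tag{S2}$$

Every edge can be reversed. Write $C_e=\sum_i|i\rangle\otimes C_i$ and set
$$C_{\bar e}=\sqrt{d_\lambda/d_\mu}\,\sum_i|i\rangle\otimes C_i^\dagger .$$
This is an isometry by (S1). Taking the adjoint of $\sum_jf(g)_{ij}\lambda(g)C_j=C_i\mu(g)$ shows that it intertwines $\lambda$ with $\bar f\otimes\mu$. So $\bar e$ is an $\bar f$-edge from $\mu$ to $\lambda$, and
$$M_{\bar e}z=\frac{d_\lambda}{d_\mu}\sum_{ij}\overline{f(U)_{ij}}\,C_izC_j^\dagger,\qquad \langle z,M_ex\rangle_\mu=\langle M_{\bar e}z,x\rangle_\lambda.\tag{S3}$$
By (S2) and (S3), reversing an edge does not change its term in the energy.

Finally, let $y$ be a bounded potential and $\varphi$ a unitary representation of $K$. We write $\varphi[y]$ for the operator that acts as $y_\lambda$ on every copy of $\lambda$ in $\varphi$. Then $\|\varphi[y]\|\le\sup_\lambda\|y_\lambda\|$, and $J\varphi[y]=\varphi'[y]J$ for every intertwiner $J$ from $\varphi$ to $\varphi'$.

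## II. Detailed proofs of the main results

### A. The energy as an average over closed walks

The sum in Eq. (1) is the quadratic form of a vector bundle Laplacian [20], here with contractions in place of unitary parallel transports. We solve its Dirichlet problem by the usual random-walk method [21].

Each edge $e$ gives two *arcs*, $e$ and $\bar e$, each of weight $c_e$. An arc $a$ runs from $\lambda_a$ to $\mu_a$ and carries a representation $f_a\in\{f,\bar f\}$. Put $\deg\mu=\sum_{a:\mu_a=\mu}c_a$.

**Lemma S1.** *Fix an $f$-network.*

*(i) For every $U$, the minimum defining $\mathcal E(U)$ is attained by a potential with $\|y_\lambda\|\le1$ for all $\lambda$.*

*(ii) Suppose $\deg0>0$. There is a random pair $(\varphi,v)$, with law independent of $U$, in which $\varphi$ is a tensor product of $\ell$ factors $f$ or $\bar f$, and $v$ is a $K$-invariant unit vector of $\varphi$. It satisfies*
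$$\mathbb E\,\ell\le\frac{2w}{\deg0},\qquad \mathcal E(U)=\deg0\cdot\mathbb E\big[1-\operatorname{Re}\langle v|\varphi(U)|v\rangle\big].$$

*Proof.* Outside the connected component of $0$, take $y_\lambda=0$. This settles the case $\deg0=0$, in which $\mathcal E=0$. Otherwise we may restrict to that component, which can only decrease $w$.

By (S2) and (S3), the sum to be minimized equals $\sum_\mu\langle y_\mu,(\mathcal Ly)_\mu\rangle_\mu$, where
$$(\mathcal Ly)_\mu=\deg\mu\cdot y_\mu-\sum_{a:\mu_a=\mu}c_aM_ay_{\lambda_a}.$$
The operator $\mathcal L$ is positive semidefinite.

Consider the walk that, at $\mu$, picks an arc $a$ with $\mu_a=\mu$ with probability $c_a/\deg\mu$, and moves to $\lambda_a$. Stop it at the first positive time $\ell$ at which it is at $0$, and let $a_1,\dots,a_\ell$ be the arcs used. The walk is reversible, with stationary distribution $\deg\mu/(2w)$. By Kac's formula, its mean return time to $0$ is the reciprocal of the stationary probability, namely $2w/\deg0$.

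For a walk started at $\mu$,
$$M_{a_1}\cdots M_{a_\ell}(1)=J^\dagger\big(f_{a_1}(U)\otimes\cdots\otimes f_{a_\ell}(U)\big)J,\tag{S4}$$
where $J=(I\otimes C_{a_\ell})\cdots(I\otimes C_{a_2})C_{a_1}$ is an isometric intertwiner with domain $\mathcal U_\mu$. Let $z_\mu$ be the expectation of (S4). Then $\|z_\mu\|\le1$.

Set $y_0=1$ and $y_\mu=z_\mu$ for $\mu\ne0$. Conditioning on the first step gives
$$(\mathcal Ly)_\mu=0\quad(\mu\ne0),\qquad(\mathcal Ly)_0=\deg0\cdot(1-z_0).$$
Thus $\mathcal Ly$ is orthogonal to every potential that vanishes at $0$, so $y$ is a minimizer. Hence $\mathcal E(U)=\deg0\cdot(1-z_0)$, and in particular $z_0$ is real. For the walk started at $0$, take $\varphi=f_{a_1}\otimes\cdots\otimes f_{a_\ell}$ and $v=J(1)$. ∎

### B. From a protocol to a network

We combine the hybrid argument [15] with a purification of the random group element in $L^2(K)$, as in compressed oracles [22,23]. The key point is that a potential, acting on the purifying register, can imitate a unitary that does not belong to $K$.

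**Lemma S2.** *Consider a protocol with $r$ layers, each applying $f(U)$ or $f(U)^\dagger$. Let $\operatorname{rej}(U)$ be its probability of rejecting $gUh$, for independent Haar-random $g,h\in K$. There is an $f$-network of total weight $r$ such that, for all $U\in\mathrm U(d)$,*
$$\sqrt{\operatorname{rej}(U)}\le\sqrt{\operatorname{rej}(I)}+\sqrt{r\,\mathcal E(U)}.$$

*Proof.* At any stage of the protocol, let $\psi(U)$ be its state. Define a unit vector in $L^2(K\times K)\otimes\mathcal H_f\otimes(\text{workspace})$ by
$$\Psi^U(g,h)=\psi(gUh).$$
Let $R$ be the right regular representation in the first variable, so that $(R(k)\Psi)(g,h)=\Psi(gk,h)$. Let $A$ and $B$ be the unitaries that multiply by $f(g)$ and by $f(h)$, respectively. A forward layer acts on $\Psi^U$ as $Af(U)B$.

Direct substitution gives $R(k)A=A\,(f\otimes R)(k)$. Hence, for every bounded potential $y$,
$$R[y]A=A\,(f\otimes R)[y].\tag{S5}$$
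Also $R[y]$ commutes with $B$, with $f(U)$, and with all fixed operations of the protocol.

*Step 1: the effect of one layer.* Assume $y_0=1$ and $\|y_\lambda\|\le1$ for all $\lambda$. We track the distance
$$D=\|\Psi^U-R[y]\Psi^I\|.$$
Initially $D=0$, because the state is constant in $g$. Fixed unitaries leave $D$ unchanged.

For a forward layer, let $\Psi_-$ and $\Psi_+$ be the states before and after it. For an inverse layer, exchange these names. In both cases $\Psi_+^U=Af(U)B\Psi_-^U$. Put
$$\Phi=B\Psi_-^I,\qquad\Delta=f(U)\otimes R[y]-(f\otimes R)[y].$$
Equation (S5) gives
$$\Psi^U_+-R[y]\Psi^I_+=Af(U)B\big(\Psi_-^U-R[y]\Psi_-^I\big)+A\Delta\Phi.$$
So the layer changes $D$ by at most $\|\Delta\Phi\|$.

*Step 2: the edges of one layer.* The vector $\Phi(g,h)=f(h)\psi_-(gh)$ depends on neither $U$ nor $y$. It satisfies
$$\big((f\otimes R)(k)\Phi\big)(g,h)=f(kh)\psi_-(gkh)=\Phi(g,kh).$$
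The right side is obtained from $\Phi$ by a unitary acting only on the variable $h$. Therefore the reduced state of $\Phi$ on $\mathcal H_f$ and the variable $g$ commutes with $f\otimes R$.

Decompose $R$ as $\bigoplus_\lambda\mathcal U_\lambda\otimes\mathbb C^{d_\lambda}$. Let $\omega_\lambda$ be the reduced operator, on $\mathcal H_f\otimes\mathcal U_\lambda$, of the $\lambda$-component of $\Phi$. Then $\omega_\lambda\ge0$ commutes with $f\otimes\lambda$, and $\sum_\lambda\operatorname{Tr}\omega_\lambda=1$. Only finitely many $\omega_\lambda$ are nonzero, since $\Phi$ is a polynomial in the entries of $g$ and $\bar g$.

Split the eigenspaces of each $\omega_\lambda$ into irreducible subspaces. This produces edges with
$$\omega_\lambda=\sum_{e:\lambda_e=\lambda}\frac{c_e}{d_{\mu_e}}C_eC_e^\dagger,\qquad\sum_ec_e=1.$$
On the $\lambda$-component, $\Delta$ acts as $f(U)\otimes y_\lambda-(f\otimes\lambda)[y]$, tensored with an identity. Since $(f\otimes\lambda_e)[y]C_e=C_ey_{\mu_e}$, we obtain
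$$\|\Delta\Phi\|^2=\sum_ec_e\|(f(U)\otimes y_{\lambda_e})C_e-C_ey_{\mu_e}\|_{\mu_e}^2.\tag{S6}$$

*Step 3: summing over layers.* Collect the edges of all $r$ layers. This network has total weight $r$ and does not depend on $U$. Given $U$, let $y$ be the minimizer from Lemma S1(i). By (S6) and the Cauchy–Schwarz inequality, the final distance satisfies $D\le\sqrt{r\mathcal E(U)}$.

Let $\Pi$ be the rejecting projector. It commutes with the contraction $R[y]$, so
$$\|\Pi\Psi^U\|\le\|R[y]\Pi\Psi^I\|+D\le\|\Pi\Psi^I\|+D.$$
Since $\|\Pi\Psi^U\|^2=\operatorname{rej}(U)$, this proves the lemma. ∎

Suppose the protocol solves $(K,S)$ and $S$ is invariant. Then $\operatorname{rej}(I)\le1/3$, and $\operatorname{rej}(U)\ge2/3$ for all $U\in S$. As $(\sqrt{2/3}-\sqrt{1/3})^{-2}=9+6\sqrt2<18$, the network satisfies
$$w=r,\qquad\mathcal E(U)\ge\frac1{18r}\quad\text{for all }U\in S.\tag{S7}$$

### C. Proof of Theorem 1: Parallel scheme

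The closed walks of Lemma S1 involve both $U$ and $\bar U$. The next lemma removes $\bar U$.

**Lemma S3.** *Let $u\in V^{\otimes m}\otimes\bar V^{\otimes m}$ be a $K$-invariant unit vector. Some subspace test with $m$ queries rejects every $U$ with probability at least*
$$\tfrac12\big(1-\operatorname{Re}\langle u|U^{\otimes m}\otimes\bar U^{\otimes m}|u\rangle\big).$$

*Proof.* Identify $u$ with an operator $T$ on $V^{\otimes m}$. It commutes with all $g^{\otimes m}$, $g\in K$, and has $\|T\|_2=1$. Write $T=H_1+iH_2$ with $H_1,H_2$ Hermitian. Both commute with all $g^{\otimes m}$, and $\|H_1\|_2^2+\|H_2\|_2^2=1$. With $Y=U^{\otimes m}$,
$$2\big(1-\operatorname{Re}\langle u|Y\otimes\bar Y|u\rangle\big)=\|YTY^\dagger-T\|_2^2=\|[Y,H_1]\|_2^2+\|[Y,H_2]\|_2^2.\tag{S8}$$

For each $H\in\{H_1,H_2\}$, take the spectral decomposition $H=\sum_jh_jP_j$. The test uses $P_j$ with probability $h_j^2\operatorname{Tr}P_j$. Over both operators, these probabilities sum to one.

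Put $t_{ij}=\|P_iYP_j\|_2^2$. The projectors of $H$ contribute $\sum_{i\ne j}h_j^2t_{ij}$ to the rejection probability. Since $Y$ is unitary, the $j$th row sum and the $j$th column sum of $(t_{ij})$ both equal $\operatorname{Tr}P_j$. Hence
$$\|[Y,H]\|_2^2=\sum_{i\ne j}(h_i-h_j)^2t_{ij}\le2\sum_{i\ne j}(h_i^2+h_j^2)t_{ij}=4\sum_{i\ne j}h_j^2t_{ij}.$$
Sum over $H_1,H_2$ and apply (S8). ∎

**Lemma S4.** *Let $f=F^{\otimes p}$, or let $f=V$ and $p=1$. If an $f$-network has $\mathcal E\ge\kappa>0$ on $S$, then a subspace test with at most $36pw/\kappa$ queries solves $(K,S)$.*

*Proof.* Draw $(\varphi,v)$ from Lemma S1(ii). As a representation of $\mathrm U(d)$, $\varphi$ is an orthogonal sum of representations $V^{\otimes m}\otimes\bar V^{\otimes m'}$ with $m+m'\le p\ell$. Each component of $v$ is $K$-invariant. Because $K$ contains the scalars, a nonzero component has $m=m'$.

Choose a component with probability equal to its squared norm, normalize it, and use the test of Lemma S3. The expected number of queries is at most $pw/\deg0$. Every $U\in S$ is rejected with probability at least $q=\kappa/(2\deg0)$. In particular $q\le1$.

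Draw $\lceil2/q\rceil\le3/q$ such tests independently. Their expected total number of queries is at most $6pw/\kappa$. If the total exceeds $36pw/\kappa$, accept without querying. By Markov's inequality, this happens with probability at most $1/6$. Otherwise, run all the tests side by side.

The result is a subspace test. It accepts each $U\in S$ with probability at most $\exp(-2)+1/6<1/3$. ∎

Apply Lemma S2 with $f=F^{\otimes p}$, and insert (S7) into Lemma S4. The resulting test makes at most $36\cdot18\,pr^2=648\,pr^2$ queries. This proves Theorem 1.

### D. Proof of Theorem 2

The inequality $Q\le Q_\dagger$ is immediate. Lemma S4, applied to networks approaching the infimum in (2), gives $N_{\rm par}\le36\tau$.

**Lower bound.** An $(r,1)$-protocol that solves $(K,S)$ gives an $F$-network satisfying (S7). A scalar $z\in K$ acts on each irreducible representation as an integer power of $z$. It acts on the three summands of $F$ as $1$, $z$ and $z^{-1}$. So every edge lies in a single summand.

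An edge in the trivial summand is a loop with $C_e$ scalar. It contributes zero to the energy, and we delete it. We reverse every edge in the summand $\bar V$. This yields a $V$-network with the same energy and weight at most $r$. Hence $\tau\le18r^2$, which implies $Q\ge\sqrt\tau/5$.

**Upper bound.** We use a two-reflection quantum walk, in the manner of Refs. [24,25]. Take a $V$-network with $\mathcal E\ge\kappa>0$ on $S$, and put $t=w/\kappa$. A $V$-network has no loops, by the action of the scalars. The potential that vanishes away from $0$ therefore shows $\mathcal E\le w$, so $t\ge1$.

Let $E_e$ be the space of linear maps $\mathcal U_{\mu_e}\to V\otimes\mathcal U_{\lambda_e}$, with norm $\|\cdot\|_{\mu_e}$. We work in $\mathbb Cs\oplus\bigoplus_e(E_e\oplus E_e)$, where $s$ is a unit vector. Let $\mathcal A$ be the subspace of all vectors
$$a(y)=2\sqrt w\,y_0\,s\ \oplus\ \bigoplus_e\sqrt{c_e}\,\big((I\otimes y_{\lambda_e})C_e,\ C_ey_{\mu_e}\big),$$
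where $y_0$ is now unrestricted. Let $\mathcal B$ be spanned by $s$ and by all pairs $(x,(U\otimes I)x)\in E_e\oplus E_e$.

The reflection $R_{\mathcal A}$ about $\mathcal A$ needs no queries. The reflection $R_{\mathcal B}$ about $\mathcal B$ fixes $s$ and maps $(x,x')$ to $((U^\dagger\otimes I)x',(U\otimes I)x)$. It costs one controlled $U$ and one controlled $U^\dagger$.

Set $G=R_{\mathcal A}R_{\mathcal B}$ and $L=\lceil\sqrt{27t}\rceil$. Prepare a counter in the uniform superposition of $j=0,\dots,L-1$, and apply $G^j$ to $s$. Accept if the counter is still found in the uniform superposition. This uses $2(L-1)<2\sqrt{27t}$ queries and accepts with probability
$$\Big\|\frac1L\sum_{j=0}^{L-1}G^js\Big\|^2.\tag{S9}$$

Suppose $U\in K$, and take $y_\lambda=\lambda(U)$. Then $a(y)\in\mathcal A\cap\mathcal B$ is fixed by $G$. It has $\|a(y)\|^2=6w$ and $|\langle a(y),s\rangle|^2=4w$. So (S9) is at least $2/3$.

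Suppose $U\in S$. For every $y$, the squared distance from $a(y)$ to $\mathcal B$ is half the sum in (1). It is therefore at least
$$\tfrac12\kappa|y_0|^2=\frac{|\langle s,a(y)\rangle|^2}{8t}.$$
So, on $\mathcal A$, the functional $a\mapsto\langle s,a\rangle$ factors through the projection onto $\mathcal B^\perp$, with norm at most $\sqrt{8t}$. Thus there is $b\in\mathcal B^\perp$ with $\|b\|^2\le8t$ and $s-b\in\mathcal A^\perp$.

It follows that $G(s+b)=R_{\mathcal A}(s-b)=b-s$, that is, $(I-G)(s+b)=2s$. The sum in (S9) telescopes, and (S9) equals
$$\frac{\|(I-G^L)(s+b)\|^2}{4L^2}\le\frac{1+8t}{L^2}\le\frac13.$$
Since $2\sqrt{27}<11$, choosing $t$ close to $\tau$ gives $Q_\dagger\le11\sqrt\tau$. ∎

### E. Proof of Theorem 3

Consider a parallel protocol with $N$ queries and purified input $\psi$ that solves $(K,S)$. Trace distance is bounded by Euclidean distance, so
$$\|(U^{\otimes N}-g^{\otimes N})\psi\|^2\ge1/9\qquad(U\in S,\ g\in K).\tag{S10}$$
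Let $Y_x=I-2|x\rangle\langle x|$ for $x\in\mathbb Z_d$. A string of length $N$ contains at most $N$ distinct symbols, so
$$\sum_x\|(Y_x^{\otimes N}-I)\psi\|^2\le4N.\tag{S11}$$

(a) Take $d=pr^2$, $K=\mathrm U(1)$ and $S=\{zY_x:|z|=1,\ x\in\mathbb Z_d\}$. Equations (S10) and (S11) give $N\ge d/36$.

For the adaptive protocol, split the basis into $p$ blocks of size $r^2$. In each block, run $r$ Grover iterations from the uniform state. Accept if all $p$ registers are still found in their uniform states. A scalar unitary is always accepted. If $U=zY_x$, the block containing $x$ is rotated by the angle $2r\arcsin(1/r)\in(2,2\pi/3]$. So the acceptance probability is at most $1/4$.

(b) Let $X|x\rangle=|x+1\rangle$. Take $K=\{zX^k:|z|=1,\ k\in\mathbb Z_d\}$ and $S=Y_0K$. Under either hypothesis, one query on $|0\rangle$ reveals $k$. A second query on $X^{-k}(|0\rangle+|1\rangle)/\sqrt2$ returns one of two orthogonal states, according to the hypothesis.

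For a parallel protocol, apply (S10) to $U=Y_0X^k$ and $g=X^k$ for every $k$. Since $g^\dagger U=Y_{-k}$, Eq. (S11) again gives $N\ge d/36$. ∎

## III. Applications via case study

### A. Lower bounds for Corollary 4

Let $J=\lfloor d/2\rfloor$ and $\theta=\frac12\arcsin(2\varepsilon)\le\pi\varepsilon/2$. For $1\le j\le J$, put
$$X_j=|2j-1\rangle\langle2j|+|2j\rangle\langle2j-1|,\qquad U_j=\exp(i\theta X_j).$$

Each $U_j$ belongs to $S$ for all three groups. For $K_I$ and $K_Z$, this holds because $U_j$ has an off-diagonal entry of modulus $\sin\theta\ge\varepsilon$. For $K_T$, note that $U_j^TU_j$ has eigenvalues $\exp(\pm2i\theta)$, which are $4\varepsilon$ apart. If $g\in K_T$, then $g^Tg$ is scalar, so
$$2\varepsilon\le\|U_j^TU_j-g^Tg\|\le2\|U_j-g\|.$$

We have $\sum_j(U_j-I)^\dagger(U_j-I)\le\theta^2I$. Taking $y_\lambda=I$ in (1) shows that every network satisfies $\sum_j\mathcal E(U_j)\le\theta^2w$. Hence $\tau\ge J/\theta^2$, and $Q=\Omega(\sqrt d/\varepsilon)$.

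For parallel protocols, let $X_j^{(k)}$ denote $X_j$ acting on the $k$th query system. These operators commute for fixed $j$, and $|\exp(ix)-1|^2\le2|x|$ for real $x$. Thus
$$\sum_j\|(U_j^{\otimes N}-I)\psi\|^2\le2\theta\sum_{j,k}\langle\psi|(X_j^{(k)})^2|\psi\rangle\le2\theta N.$$
Together with (S10), this gives $N_{\rm par}\ge J/(18\theta)=\Omega(d/\varepsilon)$.

### B. Application: Identity Test

We repeatedly use the following fact. If a diagonal matrix is within $\eta$ of a unitary, then its diagonal entries have modulus within $\eta$ of $1$. Replacing these entries by their phases therefore gives a diagonal unitary within $2\eta$ of that unitary. The same holds with "scalar" in place of "diagonal".

For $K_I$, join $0$ to the character $z\mapsto z$ by the $d$ edges $C_i=|i\rangle$, each of weight $1/d$. For $U\in S$,
$$\mathcal E(U)=\frac1d\min_{y\in\mathbb C}\|U-yI\|_2^2\ge\frac{\varepsilon^2}{4d}.$$
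Theorem 2 gives $Q=O(\sqrt d/\varepsilon)$. The parallel bounds rest on a GHZ-type experiment.

**Lemma S5.** *For $n\ge2$ and $\eta>0$, there is a test with $\lceil16n/\eta\rceil$ parallel queries to $W\in\mathrm U(n)$ that always accepts a scalar $W$, and rejects with probability at least $1/24$ whenever two eigenvalues of $W$ are at least $\eta$ apart.*

*Proof.* Let $M=\lceil16n/\eta\rceil$. Draw $m$ uniformly from $\{1,\dots,M\}$, and draw independent Haar-random unit vectors $\phi_0,\phi_1\in\mathbb C^n$. Prepare
$$\big(|0\rangle\phi_0^{\otimes m}+|1\rangle\phi_1^{\otimes m}\big)/\sqrt2,$$
apply $I\otimes W^{\otimes m}$, and accept if the state is found unchanged. A scalar $W$ is always accepted.

Put $a_i=\langle\phi_i|W|\phi_i\rangle$ and $\zeta=\bar a_0a_1$. The acceptance probability is
$$|a_0^m+a_1^m|^2/4\le(1+\operatorname{Re}\zeta^m)/2.$$
Its average over $m$ is at most $\frac12+1/(M|1-\zeta|)$. Moreover $|1-\zeta|\ge|a_0-a_1|$, because $|a_0|,|a_1|\le1$. So the test rejects with probability at least $1/4$ whenever $|a_0-a_1|\ge\eta/(4n)$.

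Write $a_1=\sum_jq_ju_j$, where the $u_j$ are the eigenvalues of $W$, labelled so that $|u_1-u_2|\ge\eta$. The vector $(q_j)$ is uniform on the simplex, so
$$\Pr[q_1+q_2\ge1/n]\ge\Pr[q_1\ge1/n]=(1-1/n)^{n-1}>1/3.$$
Fix $\phi_0$, and fix $q_3,\dots,q_n$ with $q_1+q_2\ge1/n$. Then $a_1$ is uniform on a segment of length at least $\eta/n$. At least half of this segment is at distance at least $\eta/(4n)$ from $a_0$. The rejection probability is thus at least $\frac13\cdot\frac12\cdot\frac14$. ∎

If $U$ is $\varepsilon$-far from $K_I$, then two of its eigenvalues are at least $\varepsilon$ apart. A constant number of copies of Lemma S5, with $W=U$, form a $(1,O(d/\varepsilon))$-protocol. Theorem 1 turns it into a subspace test with $O(d/\varepsilon)$ queries.

### C. Application: Z-symmetry Test

Join $0$ to the $d$ coordinate characters by the edges $C_i=|i\rangle$, each of weight $1/d$. By the fact in Section III.B, every diagonal matrix is at least $\varepsilon/2$ from each $U\in S$. Therefore
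$$\mathcal E(U)=\frac1d\min_{\Lambda\text{ diagonal}}\|U-\Lambda\|_2^2\ge\frac{\varepsilon^2}{4d},$$
and $Q=O(\sqrt d/\varepsilon)$.

For the parallel bound, draw a uniformly random diagonal sign matrix $Z$, and set
$$W=1\oplus ZU^\dagger ZU.$$
If $U\in K_Z$, then $W=I$. In general, $W$ has the eigenvalue $1$, and an eigenvalue at distance $\nu(Z)=\|ZUZ-U\|$ from it.

Let $U\in S$. Since $\mathbb E\,ZUZ$ is diagonal, some $Z_0$ has $\nu(Z_0)\ge\varepsilon/2$. The triangle inequality gives $\nu(Z)+\nu(ZZ_0)\ge\nu(Z_0)$. So at least half of all $Z$ have $\nu(Z)\ge\varepsilon/4$.

A constant number of copies of Lemma S5, with independent $Z$ and $\eta=\varepsilon/4$, now form a $(2,O(d/\varepsilon))$-protocol. Theorem 1 gives a subspace test with $O(d/\varepsilon)$ queries.

### D. Application: T-symmetry Test

We first show that
$$\|U^TU-zI\|\ge\varepsilon\qquad(U\in S,\ |z|=1).\tag{S12}$$
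Let $B$ be the square root of the symmetric unitary $\bar zU^TU$ whose eigenvalues have arguments in $(-\pi/2,\pi/2]$. It is a polynomial in that matrix, so it is symmetric. The unitary $g=UB^{-1}$ satisfies $g^Tg=zI$, so $g\in K_T$. Hence
$$\varepsilon\le\|U-g\|=\|B-I\|\le\|B^2-I\|=\|U^TU-zI\|.$$

The representation $V$ is irreducible under $K_T$. Take two edges of unit weight. The first runs from $0$ to $V$, with $C=I$. The second runs from $V$ to the character $zO\mapsto z^2$, with $C=d^{-1/2}\sum_i|ii\rangle$. For $U\in S$,
$$\mathcal E(U)=\frac1d\min_{y,\,x\in\mathbb C}\big(\|U-y\|_2^2+\|y-x\bar U\|_2^2\big)=\frac1{2d}\min_{x\in\mathbb C}\|U^TU-xI\|_2^2\ge\frac{\varepsilon^2}{8d},$$
where $y$ ranges over $d\times d$ matrices. The last step uses (S12) and the fact in Section III.B. Thus $Q=O(\sqrt d/\varepsilon)$.

For the parallel bound, apply Lemma S5 to $W=U^TU$. This matrix is scalar for $U\in K_T$. For $U\in S$, Eq. (S12) shows that two of its eigenvalues are at least $\varepsilon$ apart. We obtain a $(2,O(d/\varepsilon))$-protocol, and Theorem 1 completes the proof of Corollary 4. ∎

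### E. Application: Permutation Group Test

Let $U_\sigma|x\rangle=|\sigma(x)\rangle$. Take
$$K=\mathrm U(1)\{U_\sigma:\sigma\in\Gamma\},\qquad S=\mathrm U(1)\{U_\sigma:\sigma\in\Sigma\}.$$
Then $S$ is an invariant alternative. A standard query $|x,y\rangle\mapsto|x,y+\sigma(x)\rangle$ is simulated by applying $U_\sigma$, adding, and applying $U_\sigma^\dagger$. Global phases cancel, and queries to $\sigma^{-1}$ are simulated in the same way. By Theorem 1, a subspace test with $O(n^2)$ queries solves $(K,S)$.

Suppose this test draws the projector $P$ on $V^{\otimes m}$. Regard $v=P/\sqrt{\operatorname{Tr}P}$ as a unit vector indexed by tuples $x\in[d]^{2m}$. It is constant on the orbits of the coordinatewise action of $\Gamma$. The rejection probability is
$$1-\frac{\operatorname{Tr}\big(PU_\sigma^{\otimes m}PU_\sigma^{\dagger\otimes m}\big)}{\operatorname{Tr}P}=\frac12\sum_x|v_x-v_{\sigma(x)}|^2.\tag{S13}$$

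The classical test draws $P$ in the same way and then draws $x$ with probability $|v_x|^2$. It queries $\sigma$ on the entries of $x$, and rejects if $\sigma(x)\notin\Gamma x$. Call such a tuple *bad*.

Every other tuple has $v_{\sigma(x)}=v_x$. Since $\sigma$ permutes the tuples, it follows that
$$\sum_{x\text{ bad}}|v_{\sigma(x)}|^2=\sum_{x\text{ bad}}|v_x|^2.$$
Consequently (S13) is at most $2\sum_{x\text{ bad}}|v_x|^2$, which is twice the classical rejection probability.

The classical test never rejects $\sigma\in\Gamma$, and it rejects each $\sigma\in\Sigma$ with probability at least $1/3$. Three independent repetitions reduce the type-II error below $1/3$.

Finally, for a linear code in $\mathbb F_q^k$, represent a word $u$ by the permutation $(i,a)\mapsto(i,a+u_i)$. The code becomes a subgroup $\Gamma$, and a union of nontrivial cosets becomes a set $\Sigma$ with $\Gamma\Sigma\Gamma=\Sigma$. Queries to the word and to the permutation simulate each other with constant overhead. This proves Corollary 5. ∎
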